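# The Zigzag of the Parallelized Circumcentered-Reflection Method, With or Without a Common Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallelized Circumcentered Reflection Method (P-CRM) was designed for affine subspaces that meet. We ask where its iterates go when the subspaces do not meet, and from which directions they arrive when they do. For any number of subspaces, the existence of the first circumcenter implies that all iterates exist and stay bounded. The sequential method has neither property. For two subspaces, the even and odd iterates converge in the inconsistent case, and the even and odd normalized errors converge in the consistent case. For three or more subspaces both statements are false: the even terms can accumulate on a whole circle. Under a genericity assumption, we also show that the limiting errors for two subspaces are carried by the two smallest principal angles.

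## 1 Introduction

Throughout, $U_1,\dots,U_m$ are nonempty affine subspaces of the Euclidean space $\mathbb R^n$, with projections $P_{U_i}$ and reflections $R_{U_i}=2P_{U_i}-\mathrm{Id}$. Their intersection $S$ may be empty. The circumcenter of finitely many points, when it exists, is the point of their affine hull equidistant from all of them.

Barros, Behling, Guigues and Santos [3] study the iteration
$$x_{k+1}=\mathrm C_{\mathrm P}(x_k):=\operatorname{circ}\big(x_k,R_{U_1}(x_k),\dots,R_{U_m}(x_k)\big).\tag{P-CRM}$$
It is a parallel version of the method CRM, which composes the reflections. Both operators appear for two sets in [6]. When $S\ne\emptyset$, it is proved in [3] that $x_k$ converges linearly to $s^\star=P_S(x_0)$.

There, as in the general theory of [5], circumcenters exist because a point of $S$ is equidistant from all the reflections. However, the test problems of [3] are overdetermined linear systems, for which arbitrarily small noise empties $S$. What does P-CRM do then? The following definition lets us treat this question together with its consistent counterpart.

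**Definition 1.1.** Let $(x_k)$ be an infinite P-CRM sequence with no term in $S$. Put $\bar x_k=x_k$ if $S=\emptyset$, and $\bar x_k=(x_k-s^\star)/\|x_k-s^\star\|$ otherwise. The sequence *settles* if $(\bar x_{2k})$ and $(\bar x_{2k+1})$ both converge.

Inconsistent problems are well studied for alternating projections [8], the Douglas–Rachford method [4] and periodic projections [2]. Two limiting directions are familiar from Akaike's theorem on steepest descent [1]. Forsythe [12] conjectured the same behavior for restarted conjugate gradients, and Colbrook, Stepaniants and Townsend [9, 10] recently proved it for restart lengths up to three and disproved it beyond. For two intersecting subspaces, CRM started on one of them is an exact line search, whose sharp rate depends on the smallest positive and the largest principal angle [7]. To our knowledge, neither question has been studied for P-CRM.

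We obtain the following results.

**Stability without feasibility.** If $\mathrm C_{\mathrm P}(x_0)$ exists, then the whole sequence exists and is bounded, and $\sum_k\|x_{k+2}-x_k\|^2<\infty$ (Theorem 2.2). By contrast, CRM can escape to infinity or break down arbitrarily late.

**Two subspaces.** For $m=2$, every sequence settles, with no assumption on the dimensions, the angles or the starting point (Theorem 3.7). Theorem 3.8 locates the typical limiting directions.

**Three or more subspaces.** For every $m\ge3$, there are sequences that do not settle, both with $S=\emptyset$ and with $S\neq\emptyset$ (Theorems 4.2 and 4.3). Two planes and a point in $\mathbb R^5$ suffice.

Section 2 treats an arbitrary number of subspaces, Section 3 treats two, and Section 4 contains the counterexamples.

## 2 P-CRM without a common point

Let $N_i$ be the orthogonal complement of the direction of $U_i$, and let $Q_i$ be the orthogonal projector onto $N_i$. The residual $r_i(x):=x-P_{U_i}(x)$ lies in $N_i$ and satisfies $r_i(y)-r_i(x)=Q_i(y-x)$. We write $d_k:=x_k-x_{k+1}$.

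### 2.1 Preliminary results

Let $H(x)$ be the set of points equidistant from $x,R_{U_1}(x),\dots,R_{U_m}(x)$. Our starting point is a symmetry that comes from applying all reflections to the same point.

**Lemma 2.1.**

(i) $y\in H(x)$ if and only if $\langle r_i(x),r_i(y)\rangle=0$ for all $i$. In particular, $y\in H(x)$ if and only if $x\in H(y)$.

(ii) $\mathrm C_{\mathrm P}(x)$ exists if and only if $H(x)\neq\emptyset$, and then $\mathrm C_{\mathrm P}(x)=P_{H(x)}(x)$.

(iii) Where the residuals are linearly independent, $\mathrm C_{\mathrm P}$ exists, is smooth, and is given by
$$\mathrm C_{\mathrm P}(x)=x-\sum_j\alpha_jr_j(x),\qquad \sum_j\langle r_i(x),r_j(x)\rangle\alpha_j=\|r_i(x)\|^2\quad(1\le i\le m).\tag{1}$$

*Proof.* Since $R_{U_i}(x)=x-2r_i(x)$,
$$\|y-R_{U_i}(x)\|^2-\|y-x\|^2=4\langle r_i(x),y-x+r_i(x)\rangle=4\langle r_i(x),r_i(y)\rangle .$$
This proves (i). It also shows that a nonempty $H(x)$ is an affine subspace with direction $V^\perp$, where $V=\operatorname{span}\{r_i(x)\}$. The affine hull of $x$ and its reflections is $x+V$, which meets $H(x)$ exactly at $P_{H(x)}(x)$. This gives (ii) and (iii). ∎

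### 2.2 Existence and boundedness of the iterates

By the symmetry, the previous iterate can take over the role played by a point of $S$.

**Theorem 2.2.** If $\mathrm C_{\mathrm P}(x_0)$ exists, then all iterates exist, they are bounded, and
$$\|d_k\|^2=\|d_{k+1}\|^2+\|x_{k+2}-x_k\|^2.\tag{2}$$
Hence $\sum_k\|x_{k+2}-x_k\|^2\le\|d_0\|^2$ and $\|d_k\|$ converges. Its limit is positive if $S=\emptyset$.

*Proof.* If $x_{k+1}$ exists, then $x_k\in H(x_{k+1})$. So $x_{k+2}=P_{H(x_{k+1})}(x_{k+1})$ exists, and (2) is Pythagoras' theorem. Since $r_i(x_k)\perp r_i(x_{k+1})$,
$$\|r_i(x_k)\|\le\|r_i(x_k)-r_i(x_{k+1})\|\le\|d_k\|\le\|d_0\|.$$
Now $x_k-x_0$ lies in $N_1+\dots+N_m$, on which $v\mapsto(Q_1v,\dots,Q_mv)$ is injective. Thus $(x_k)$ is bounded. If $\|d_k\|\to0$, the same inequality puts every cluster point in $S$. ∎

**Remark 2.3.** The theorem fails for CRM, that is, for $x\mapsto\operatorname{circ}(x,R_{U_1}x,R_{U_2}R_{U_1}x)$. With $U_1=\{(1,0)\}$ and $U_2=\{(-1,0)\}$, this map sends $(a,b)$, $b\ne0$, to $(a-2,-(a-1)(a-3)/b)$. The orbit of $(0,1)$ is unbounded. For $j\ge1$, the orbit of $(2j+1,1)$ reaches $(1,0)$ in $j$ steps and then $(-1,0)$, where the circumcenter does not exist.

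## 3 P-CRM for two subspaces

### 3.1 The residual recursion

Let $m=2$ and let $(x_k)$ be as in Definition 1.1.

If some iterate lies in $U_1\cup U_2$, the method continues as alternating projections. On $U_1$, the affine map $P_{U_1}P_{U_2}$ fixes every point nearest to $U_2$, and its linear part is self-adjoint with spectrum in $[0,1]$. The same holds with the indices exchanged. Diagonalizing shows that the sequence settles.

So assume that no residual vanishes. Write $r_1(x_k)=p_ke_k$ and $r_2(x_k)=q_kf_k$ with unit vectors $e_k,f_k$, and put $\gamma_k=\langle e_k,f_k\rangle$. If $d_k=\alpha e_k+\beta f_k$, Lemma 2.1(i) gives $p_k=\alpha+\gamma_k\beta$ and $q_k=\gamma_k\alpha+\beta$. Therefore
$$r_1(x_{k+1})=-\beta(Q_1f_k-\gamma_ke_k),\qquad r_2(x_{k+1})=-\alpha(Q_2e_k-\gamma_kf_k).$$

Use the singular vectors of $Q_1|_{N_2}:N_2\to N_1$ as coordinates in $N_1$ and $N_2$, padding the shorter list with zeros. Then $Q_1|_{N_2}$ and $Q_2|_{N_1}$ are both represented by $K=\operatorname{diag}(c_1,c_2,\dots)$, where $1\ge c_1\ge c_2\ge\dots\ge0$ are the cosines of the principal angles. In these coordinates, with a suitable choice of signs,
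$$a_ke_{k+1}=Kf_k-\gamma_ke_k,\qquad b_kf_{k+1}=Ke_k-\gamma_kf_k,\qquad\gamma_k=\langle e_k,Kf_k\rangle,\tag{3}$$
where $a_k,b_k>0$. We have $e_{k+1}\perp e_k$, $f_{k+1}\perp f_k$, and $\gamma_k^2+\max(a_k,b_k)^2\le1$.

The recursion (3) involves neither the sizes of the residuals nor the positions of the subspaces. For $e_0=f_0$ it is Akaike's recursion, in the form of [11, §4.2].

For an eigenvalue $c$ of $K$, let $Z_k(c)$ be the two-column matrix formed by the components of $e_k$ and $f_k$ in the eigenspace of $c$. Then
$$Z_{k+1}(c)=Z_k(c)L_k(c),\qquad L_k(c):=\begin{pmatrix}-\gamma_k/a_k&c/b_k\\ c/a_k&-\gamma_k/b_k\end{pmatrix}.$$
In particular, the column space of $Z_k(c)$ never grows. Since $p_{k+1}=-a_k\beta$ and $q_{k+1}=-b_k\alpha$, solving for $\alpha,\beta$ gives
$$(q_{k+1},p_{k+1})=-\frac{a_kb_k}{1-\gamma_k^2}\,(q_k,p_k)L_k(1).\tag{4}$$

### 3.2 Preliminary results

We use the matrix forms of the theorems of Perron and Poincaré.

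**Proposition 3.1** ([16], [15]). Let $z_{j+1}=z_jT_j$, where the $z_j$ are nonzero row vectors and $T_j\to T$.

(i) $\|z_j\|^{1/j}$ converges to the modulus of an eigenvalue of $T$.

(ii) If the eigenvalues of $T$ have pairwise distinct moduli, the line spanned by $z_j$ converges to a left eigenline of $T$.

Two elementary facts will also be needed.

- **(F1)** A bounded sequence converges if it has finitely many cluster points and its increments tend to zero.
- **(F2)** Suppose $y_j\neq0$ and $y_{j+1}=\lambda_jy_j+O(\delta_j\|y_j\|)$, with $\liminf\lambda_j>0$, $\delta_j\ge0$ and $\sum\delta_j<\infty$. Then $y_j/\|y_j\|$ has summable increments, so it converges.

Consider any infinite solution of (3). Put $\Delta e_k=e_{k+2}-e_k$, $\Delta f_k=f_{k+2}-f_k$ and $\varepsilon_k=\|\Delta e_k\|+\|\Delta f_k\|$. The next lemma shows that the coefficients move much less than the vectors. It adapts the monotonicity argument of [1, 12, 11] and the double-orthogonality estimate of [9].

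**Lemma 3.2.** The numbers $a_k,b_k$ are bounded away from zero, $\sum\varepsilon_k^2<\infty$, and $\varepsilon_{k+1}=O(\varepsilon_k)$. Moreover, $\gamma_{k+2}-\gamma_k=O(\varepsilon_k^2)$ and
$$a_k=b_{k+1}\big(1-\tfrac12\|\Delta f_k\|^2\big),\qquad b_k=a_{k+1}\big(1-\tfrac12\|\Delta e_k\|^2\big).\tag{5}$$

*Proof.* We have $a_k=\langle e_{k+1},Kf_k\rangle=\langle Ke_{k+1},f_k\rangle=b_{k+1}\langle f_{k+2},f_k\rangle$, and symmetrically for $b_k$. This is (5). The sequences $a_0,b_1,a_2,\dots$ and $b_0,a_1,b_2,\dots$ are therefore nondecreasing in $(0,1]$, which gives the first two assertions. A step of (3) is then uniformly Lipschitz along the orbit, which gives the third.

Finally, $\Delta e_k\perp e_{k+1}$ implies $\langle\Delta e_k,Kf_k\rangle=-\frac12\gamma_k\|\Delta e_k\|^2$, and likewise for $\langle Ke_k,\Delta f_k\rangle$. So every term in the expansion of $\gamma_{k+2}-\gamma_k$ is $O(\varepsilon_k^2)$. ∎

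*From here through Theorem 3.7, the index $k$ is even.* By Lemma 3.2,
$$a_k\uparrow a,\qquad b_k\uparrow b,\qquad\gamma_k\to\gamma,\qquad\gamma_{k+1}\to\gamma'.$$
The matrices $E_k=[e_k\ e_{k+1}]$ and $F_k=[f_k\ f_{k+1}]$ have orthonormal columns, and
$$G_k:=E_k^TKF_k=\begin{pmatrix}\gamma_k&b_k\\a_k&\gamma_{k+1}\end{pmatrix}$$
converges to a matrix $G$. Let $\sigma\ge\tau$ be its singular values and $D=\det G=\pm\sigma\tau$. These singular values determine where the cluster points lie.

**Lemma 3.3.**

(i) $\sigma$ and $\tau$ are eigenvalues of $K$. The eigenvalues of $G_k^TG_k$ are $\sigma^2+O(\varepsilon_k^2)$ and $\tau^2+O(\varepsilon_k^2)$.

(ii) Let $\sigma>\tau$ and $c\in\{\sigma,\tau\}$. Fix unit vectors $g=(g_0,g_1)^T$ and $h=(h_0,h_1)^T$ with $Gh=cg$ and $G^Tg=ch$. At any cluster point $(E,F)$ of $(E_k,F_k)$, the components of $E$ and $F$ in the eigenspace of $c$ are $\xi g^T$ and $\xi'h^T$, for some unit vectors $\xi,\xi'$. If $c>0$, then $\xi=\xi'$.

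*Proof.* By (3) and (5),
$$KF_k=E_kG_k+O(\varepsilon_k),\qquad KE_k=F_kG_k^T+O(\varepsilon_k),$$
and the first remainder is orthogonal to the columns of $E_k$. Let $v$ be a unit eigenvector of $G_k^TG_k$ with eigenvalue $\lambda_k\to c^2$, and let $y=F_kv$. Then $(K^2-\lambda_k)y=O(\varepsilon_k)$ and $\|Ky\|^2=\lambda_k+O(\varepsilon_k^2)$. The first relation shows that $c$ is an eigenvalue of $K$ and that $y$ is within $O(\varepsilon_k)$ of its eigenspace. Hence $\|Ky\|^2=c^2+O(\varepsilon_k^2)$, which proves (i).

For (ii), the vectors $\xi=Eg$ and $\xi'=Fh$ satisfy $K\xi'=c\xi$ and $K\xi=c\xi'$. As $K$ is positive semidefinite, both lie in the eigenspace of $c$, and they coincide if $c>0$. Now expand $E$ and $F$ in the singular vectors of $G$. ∎

In the setting of (ii) with $c>0$, put $w_j=(g_j,h_j)$. The cluster points of $(Z_k(c),Z_{k+1}(c))$ have the form $(\xi w_0,\xi w_1)$. Thus $w_1=w_0\lim L_k(c)$, and $w_0\ne0$. The difficulty is that $\xi$ might keep rotating inside a multiple eigenspace.

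We control it through the two-step matrices $T_k(c):=L_k(c)L_{k+1}(c)$. By Lemma 3.2, $T_{k+2}(c)-T_k(c)=O(\varepsilon_k^2)$, so they converge to a matrix $T(c)$, and $w_0T(c)=w_0$. Put
$$\kappa_k=\frac1{a_kb_k},\qquad\varrho_k=\frac{a_k}{b_k}+\frac{b_k}{a_k},$$
with limits $\kappa$ and $\varrho\ge2$.

**Lemma 3.4.**

(i) The eigenvalues of $T(c)$ are $1+\kappa\ell$, where $\ell$ runs over the roots of
$$\ell^2-(c^2\varrho+2D)\ell+(c^2-\sigma^2)(c^2-\tau^2)=0.\tag{6}$$
If $\tau>0$, the characteristic polynomial of $T_k(c)$ is that of $T(c)$ with $\kappa_k,\varrho_k$ in place of $\kappa,\varrho$, up to $O(\varepsilon_k^2)$.

(ii) If $c\notin\{\sigma,\tau\}$ is an eigenvalue of $K$, then $Z_k(c)\to0$.

(iii) If $\sigma=\tau$, then $T_k(c)=a_k^{-2}(c^2-\gamma_k^2)I+O(\varepsilon_k^2)$. If $\sigma>\tau$ and $c>0$, then $T(c)$ is not a multiple of $I$.

*Proof.* By (5),
$$T_k(c)=\kappa_k\begin{pmatrix}\gamma_k\gamma_{k+1}+c^2a_k/b_k&-c(\gamma_{k+1}+\gamma_kb_k/a_k)\\-c(\gamma_{k+1}+\gamma_ka_k/b_k)&\gamma_k\gamma_{k+1}+c^2b_k/a_k\end{pmatrix}+O(\varepsilon_k^2).\tag{7}$$
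Using $\gamma\gamma'=D+1/\kappa$ and $\gamma^2+\gamma'^2=\sigma^2+\tau^2-\varrho/\kappa$, we find
$$\operatorname{tr}T(c)=2+\kappa(c^2\varrho+2D),$$
$$\det T(c)=\kappa^2(c^2-\gamma^2)(c^2-\gamma'^2)=1+\kappa(c^2\varrho+2D)+\kappa^2(c^2-\sigma^2)(c^2-\tau^2).$$
This gives (6). The same computation at index $k$, together with Lemma 3.3(i), completes (i).

In (ii), $T(c)-I$ is invertible and $Z_k(c)(T_k(c)-I)\to0$.

For (iii), note that
$$\|G_k\|_F^2+2\det G_k=(\gamma_k+\gamma_{k+1})^2+(a_k-b_k)^2.\tag{8}$$
If $\sigma=\tau$, then $G/\sigma$ is orthogonal with positive off-diagonal entries, so $D<0$. For large $k$, the left side of (8) is then the squared difference of the singular values of $G_k$, which is $O(\varepsilon_k^4)$. Insert this in (7). Conversely, if $T(c)$ is scalar and $c>0$, then (7) gives $a=b$ and $\gamma'=-\gamma$, whence $\sigma=\tau$. ∎

A simple eigenvalue and its eigenvector depend smoothly on the matrix. So if $\lambda$ is a simple real eigenvalue of $T(c)$, then $T_k(c)$ has eigenvalues $\lambda_k\to\lambda$ with right eigenvectors $v_k\to v\neq0$ such that $v_{k+2}-v_k=O(\varepsilon_k^2)$. Each row $z_k$ of $Z_k(c)$ then satisfies
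$$z_{k+2}v_{k+2}=\lambda_kz_kv_k+O(\varepsilon_k^2\|z_k\|).\tag{9}$$
Moreover, a left eigenvector for $\lambda$ is not orthogonal to $v$.

Relation (9) will prevent rotation when the eigenvalue $1$ is simple. The next lemma treats the remaining case and is the core of the argument. The exclusion of the multiplier $-1$ by a logarithmic comparison has a precedent in [9].

**Lemma 3.5.** Let $\sigma>\tau$, and let $c_*\in\{\sigma,\tau\}$ be positive. If $1$ is a double eigenvalue of $T(c_*)$, then $Z_k(c_*)$ has rank at most one for some $k$.

*Proof.* By (6), $c_*^2\varrho=-2D$. Since $\varrho\ge2$, this forces
$$c_*=\tau,\qquad D=-\sigma\tau,\qquad\varrho=2\sigma/\tau,\qquad a\ne b.$$
Let $\omega_k$ be the area spanned by the columns of $Z_k(\tau)$, and suppose that $\omega_k>0$ for all $k$. By Lemmas 3.3(ii) and 3.4(i),
$$\omega_k\to0,\qquad\frac{\omega_{k+2}}{\omega_k}=|\det T_k(\tau)|=1+\tau^2\kappa_k(\varrho_k-\varrho)+O(\varepsilon_k^2).\tag{10}$$
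We shall prove that $\varrho_k\ge\varrho$ for large $k$. This contradicts (10), because $\sum\varepsilon_k^2<\infty$.

*Step 1: $Z_k(c)$ decays geometrically for $c\notin\{\sigma,\tau\}$.* By Proposition 3.1(i) and Lemma 3.4(ii), this holds whenever $T(c)$ has no eigenvalue of modulus one. Note that now $c^2\varrho+2D=\varrho(c^2-\tau^2)$.

If $c>\sigma$, both roots of (6) have positive real part, so both eigenvalues lie outside the unit circle.

If $c<\tau$, the discriminant of (6) is $c^2(c^2-\tau^2)(\varrho^2-4)\le0$. Both eigenvalues then have squared modulus
$$\det T(c)=1+\kappa(\tau^2-c^2)\big(\kappa(\sigma^2-c^2)-\varrho\big).$$
By (8), $\kappa(\sigma-\tau)^2\ge\kappa(a-b)^2=\varrho-2=2(\sigma-\tau)/\tau$. Hence $\kappa(\sigma^2-\tau^2)\ge\varrho+2$, and $\det T(c)>1$.

If $\tau<c<\sigma$, the roots of (6) have opposite signs. So one eigenvalue exceeds $1$, and only the case where the other equals $-1$ remains. We claim that each row $z_k$ of $Z_k(c)$ then vanishes eventually.

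Suppose one does not. Since $z_k\to0$, Proposition 3.1(ii) shows that it aligns with the left eigenline for $-1$. By (9), the numbers $y_k=z_kv_k$ are eventually nonzero and satisfy $y_{k+2}=(\lambda_k+O(\varepsilon_k^2))y_k$. The negative root of (6) has positive derivative in $\varrho$. Also, $\kappa_k\ge\kappa$ and $\varrho_k-\varrho=O(\kappa_k-\kappa)$, because $a_k\le a$ and $b_k\le b$. Taylor expansion therefore gives constants $C_1,C_2,C_3>0$ with
$$\log|y_{k+2}/y_k|=C_1(\kappa_k-\kappa)-C_2(\varrho_k-\varrho)+O\big((\kappa_k-\kappa)^2+\varepsilon_k^2\big),$$
$$\log(\omega_{k+2}/\omega_k)=C_3(\varrho_k-\varrho)+O\big((\kappa_k-\kappa)^2+\varepsilon_k^2\big).$$
The increments of $\log(|y_k|^{C_3}\omega_k^{C_2})$ are thus eventually bounded below by a summable sequence. This is impossible, since $y_k\to0$ and $\omega_k\to0$.

*Step 2: the increments of $e_k$ and $f_k$.* Since $\omega_{k+2}/\omega_k\to1$, the components in Step 1 are $o(\omega_k)$. Since $\det T(\sigma)>1$ and $Z_k(\sigma)$ is bounded, its columns eventually lie on a fixed line, spanned by a unit vector $\xi$. The columns of $Z_k(\tau)$ span a fixed plane. Let $\eta_k,\eta_k^\perp$ be an orthonormal basis of this plane with $\eta_k$ along $Z_k(\tau)w_0^T$. Here and below, $g,h,w_0,w_1$ refer to $c=\tau$.

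By Lemma 3.3(ii), $\xi$ and $\eta_k$ are within $o(1)$ of the column spaces of both $E_k$ and $F_k$. Orthonormality of consecutive vectors gives $E_k^T\Delta e_j=O(\varepsilon_k^2)$ and $F_k^T\Delta f_j=O(\varepsilon_k^2)$ for $j=k,k+1$. So these four increments have components $o(\varepsilon_k)$ along $\xi$ and $\eta_k$.

The row $z_k=(\eta_k^\perp)^TZ_k(\tau)$ is orthogonal to $w_0$, and $\omega_k=(\|w_0\|+o(1))\|z_k\|$. By Lemma 3.4(iii), $T(\tau)-I$ is a nonzero nilpotent matrix. Its left kernel and its row space both equal $\mathbb Rw_0$. Hence $z_k(T(\tau)-I)=\delta_kw_0$, with $|\delta_k|$ comparable to $\omega_k$. It follows that
$$(\eta_k^\perp)^T[\Delta e_k\ \ \Delta f_k]=z_k(T_k(\tau)-I)=\delta_k(w_0+o(1)),$$
$$(\eta_k^\perp)^T[\Delta e_{k+1}\ \ \Delta f_{k+1}]=z_k\big(T_k(\tau)L_{k+2}(\tau)-L_k(\tau)\big)=\delta_k(w_1+o(1)).$$
Adding up all components gives first $\varepsilon_k=O(|\delta_k|)$ and then
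$$\|\Delta e_{k+j}\|^2=\delta_k^2(g_j^2+o(1)),\qquad\|\Delta f_{k+j}\|^2=\delta_k^2(h_j^2+o(1)),\qquad j=0,1.$$

*Step 3: the sign of the drift.* By (5) and $\|g\|=\|h\|=1$,
$$\log\frac{a_{k+2}}{b_{k+2}}-\log\frac{a_k}{b_k}=\frac{\delta_k^2}2\big(h_0^2+g_1^2-g_0^2-h_1^2+o(1)\big)=\delta_k^2\big(h_0^2-g_0^2+o(1)\big).$$
Comparing the upper left entries of $G^TG$ and $GG^T$ gives
$$a^2-b^2=(\sigma^2-\tau^2)(g_0^2-h_0^2).$$
As $a\ne b$, the ratio $a_k/b_k$ eventually moves monotonically in the direction of $1$. So $\varrho_k$ eventually decreases to $\varrho$, which is the required contradiction. ∎

### 3.3 Convergence of the even and odd terms

We first obtain the convergence of the directions of the residuals.

**Proposition 3.6.** For every infinite solution of (3), the pair $(e_k,f_k)$ converges along even $k$.

*Proof.* By Lemma 3.4(ii), it suffices to consider $Z_k(c)$ for $c\in\{\sigma,\tau\}$. If $\sigma=\tau$, then $\|Z_k(\sigma)\|_F^2\to2$ and the scalar in Lemma 3.4(iii) tends to $1$, so (F2) applies.

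Let $\sigma>\tau$. If $c=0$, then $L_k(c)$ is diagonal, so each column of $Z_k(c)$ stays on a fixed line. If $c>0$ and $1$ is a double eigenvalue of $T(c)$, the same holds eventually by Lemma 3.5. In both cases Lemma 3.3(ii) leaves finitely many cluster points, and (F1) applies.

Otherwise $c>0$ and $1$ is a simple eigenvalue. Then $\|Z_k(c)v_k\|\to|w_0v|>0$, so $Z_k(c)v_k$ converges by (9) and (F2). Its limit equals $(w_0v)\xi$ for every cluster point $\xi w_0$ of $Z_k(c)$. Thus $\xi$ is unique. ∎

The sizes of the residuals are now governed by the linear recursion (4).

**Theorem 3.7.** For $m=2$, every infinite P-CRM sequence with no term in $S$ settles.

*Proof.* We may assume that no residual vanishes. It suffices to treat even $k$, since the method can be restarted at $x_1$.

By (4), $(q_{k+2},p_{k+2})$ is a positive multiple of $(q_k,p_k)T_k(1)$. If $\sigma=\tau$, its direction converges by Lemma 3.4(iii) and (F2). If $\sigma>\tau$, write
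$$T(1)=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}\cdot\Lambda\begin{pmatrix}1&-\gamma'\\-\gamma'&1\end{pmatrix}\Lambda,\qquad\Lambda=\operatorname{diag}(1/b,1/a).$$
This is a nonscalar product of two positive definite matrices, so it has distinct positive eigenvalues. By Proposition 3.1(ii) the line through $(q_k,p_k)$ converges, and by positivity so does the direction.

Together with Proposition 3.6, this shows that $(r_1(x_k),r_2(x_k))/\|(p_k,q_k)\|$ converges. If $S\ne\emptyset$, the pair of residuals is the image of $x_k-s^\star\in N_1+N_2$ under the injective linear map $(Q_1,Q_2)$. So $\bar x_k$ converges.

If $S=\emptyset$, Theorem 2.2 shows that
$$\|d_k\|^2=\frac{p_k^2-2\gamma_kp_kq_k+q_k^2}{1-\gamma_k^2}$$
converges. Since $|\gamma|<1$, so does $\|(p_k,q_k)\|$. Hence the residuals converge, and so does $x_k\in x_0+N_1+N_2$. ∎

Steepest descent typically ends in the eigenspaces of the two *extreme* eigenvalues [1]. P-CRM selects a different pair.

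**Theorem 3.8.** Suppose that $1>c_1>c_2>c_3$, where $c_3:=0$ if $K$ has order two. Then $S\neq\emptyset$. For almost every $x_0$, the method does not terminate, and both limits of $\bar x_k$ lie in the four-dimensional span of the principal vectors belonging to $c_1$ and $c_2$.

*Proof.* The recursion (3) defines a rational self-map $\Phi$ of the product of the projective spaces of $N_1$ and $N_2$. At a two-periodic solution whose $j$th coordinates vanish, the derivative of $\Phi^2$ is block triangular with $T(c_j)$ as a diagonal block. For a padded coordinate, the block is one diagonal entry of $T(0)$.

Wherever it is defined, $\Phi^2$ is the identity on pairs supported on the first two coordinates. At a generic such pair, $\gamma^2$ and $\gamma'^2$ differ from all $c_j^2$, so the derivative of $\Phi^2$ is invertible. Being rational, $\Phi$ is therefore a local diffeomorphism almost everywhere. Thus preimages of null sets are null, and almost every orbit is infinite.

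By Proposition 3.6, the even terms of such an orbit converge to a fixed point of $\Phi^2$ supported on the eigenspaces of $\sigma$ and $\tau$. The case $\sigma=\tau$ requires a multiple eigenvalue of $K$. So if $(\sigma,\tau)\ne(c_1,c_2)$, then either $c_1>\sigma$ or $\sigma>c_2>\tau$. By (6), $T(c_1)$ or $T(c_2)$, respectively, has an eigenvalue of modulus greater than one.

We now use the usual center-stable argument, as in [14]. Near such a fixed point, a difference of two orbits lying in a cone around the unstable subspace stays in that cone and grows geometrically. The points whose orbits stay nearby therefore lie on a Lipschitz graph of positive codimension. Countably many neighborhoods cover these fixed points. Taking preimages, we conclude that $(\sigma,\tau)=(c_1,c_2)$ for almost every $(e_0,f_0)$.

Finally, $c_1<1$ means $N_1\cap N_2=\{0\}$. So $x\mapsto(r_1(x),r_2(x))$ is onto $N_1\times N_2$, and $S\ne\emptyset$. Given $(e_0,f_0)$, the invertibility of the matrices in (4) shows that no residual ever vanishes, unless $(p_0,q_0)$ lies on one of countably many lines. Fubini's theorem completes the proof. ∎

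## 4 P-CRM for three subspaces

Lemma 3.5 rests on a sign: the slow drift of the coefficients has the wrong direction for $\omega_k$ to decay. A third subspace can reverse this sign. The resulting rotation resembles the drift along group orbits in equivariant bifurcation theory [13].

### 4.1 Preliminary results

The following lemma isolates the mechanism.

**Lemma 4.1.** Near $(u^\circ,0)\in\mathbb R^3\times\mathbb R$, consider a map
$$(u,\omega)\mapsto\big(u+\omega^2V(u,\omega),\ \mu(u,\omega)\,\omega\big),\tag{11}$$
where $V,\mu$ are smooth and $\mu$ is even in $\omega$. Suppose that $\mu=1$ and $\langle\nabla_u\mu,V\rangle>0$ at $(u^\circ,0)$. Then every neighborhood of $(u^\circ,0)$ contains an orbit such that $u_j$ converges, $\omega_j\downarrow0$ and $\sum_j\omega_j=\infty$.

*Proof.* Write $\beta^2=\langle\nabla_u\mu,V\rangle(u^\circ,0)$ with $\beta>0$. Put $g_j=1-\mu(u_j,\omega_j)$ and $\varphi_j=g_j/\omega_j$. Since $\partial_\omega\mu=O(\omega)$, the mean value theorem gives, in a small ball,
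$$\omega_{j+1}=(1-g_j)\omega_j,\qquad g_{j+1}=g_j-B_j\omega_j^2,\qquad\varphi_{j+1}-\varphi_j=\frac{\omega_j(\varphi_j^2-B_j)}{1-g_j},$$
with $\beta^2/2\le B_j\le2\beta^2$.

Let $J=[\beta/2,2\beta]$. For small $\delta>0$, start from the points $(u^\circ-\delta\ell V(u^\circ,0),\delta)$ with $0\le\ell\le3/\beta$. Then $\varphi_0=\ell\beta^2+O(\delta)$. As long as $\varphi_j\in J$, both $g_j$ and $\omega_j$ are positive and decreasing, and $\sum_{i<j}\omega_i^2\le2g_0/\beta^2$. So, up to and including its first exit from $J$, the orbit stays within $O(\delta)$ of $(u^\circ,0)$.

At either endpoint of $J$, the next step moves $\varphi_j$ strictly outward. Hence the parameters $\ell$ with first exit below $J$ form a relatively open set, and so do those with first exit above $J$. These sets are disjoint and contain $0$ and $3/\beta$, respectively. By connectedness, some orbit never exits.

For this orbit $\sum\omega_j^2<\infty$, so $u_j$ converges and $\omega_j\to0$. Finally, $1/\omega_{j+1}-1/\omega_j=\varphi_j/(1-g_j)$ is bounded, so $\sum\omega_j=\infty$. ∎

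### 4.2 Sequences that do not settle

Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C^2$, and write $x=(t,z)=(t,z_1,z_2)$. We begin with the inconsistent case.

**Theorem 4.2.** For
$$U_1=\{t=4,\ 2z_1+z_2=0\},\qquad U_2=\{t=-2,\ z_1+2z_2=0\},\qquad U_3=\{0\},$$
there is a P-CRM sequence whose even terms have a circle as their set of cluster points.

*Proof.* The residuals are $r_i(t,z)=(t-t_i,A_iz)$, where $(t_1,t_2,t_3)=(4,-2,0)$ and
$$A_1=\tfrac15\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad A_2=\tfrac15\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad A_3=I.$$
The operator $\mathrm C_{\mathrm P}$ exchanges the following two points, as one checks from Lemma 2.1.

| point | $r_1$ | $r_2$ | $r_3$ | $\alpha$ in (1) |
|---|---|---|---|---|
| $x^\circ=(0,10,0)$ | $(-4,8,4)$ | $(2,2,4)$ | $(0,10,0)$ | $(\frac12,0,\frac35)$ |
| $y^\circ=(2,0,-2)$ | $(-2,-\frac45,-\frac25)$ | $(4,-\frac45,-\frac85)$ | $(2,0,-2)$ | $(\frac{25}4,\frac{25}4,-\frac{21}4)$ |

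At both points the residuals form a basis of $\mathbb R^3$. Also, $\mathrm C_{\mathrm P}$ commutes with $z\mapsto e^{i\theta}z$ and $z\mapsto\bar z$. So $\mathrm C_{\mathrm P}^2$ is smooth near the circle $\{(0,10e^{i\theta},0)\}$.

For $x$ near this circle, write $x'=(t',z')=\mathrm C_{\mathrm P}(x)$ and $x''=(t'',z'')=\mathrm C_{\mathrm P}(x')$. Then $z'=Mz$ and $z''=M'z'$, where $M,M'$ are real symmetric matrices of the form $I-\sum\alpha_iA_i$ that depend smoothly on $x$. At $x^\circ$,
$$M=\begin{pmatrix}0&-\frac15\\-\frac15&\frac3{10}\end{pmatrix},\quad M'=\begin{pmatrix}0&-5\\-5&0\end{pmatrix},\quad M'M=\begin{pmatrix}1&-\frac32\\0&1\end{pmatrix},\quad M'-M^{-1}=\begin{pmatrix}\frac{15}2&0\\0&0\end{pmatrix}.$$
Since $x,x''\in H(x')$,
$$\langle x''-x,r_i(x')\rangle=0,\qquad i=1,2,3.\tag{12}$$
If $z$ is real, then so are $z'$ and $z''$, and (12) gives $x''=x$.

Use the coordinates
$$u=\big(t,|z_1|^2,\operatorname{Re}(\bar z_1z_2)\big),\qquad\omega=\operatorname{Im}(\bar z_1z_2),\qquad\theta=\arg z_1.$$
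The operator $\mathrm C_{\mathrm P}^2$ induces a map of $(u,\omega)$ that commutes with $\omega\mapsto-\omega$ and fixes every point with $\omega=0$. It therefore has the form (11), with $\mu=\det(M'M)$, and $\mu=1$ at $x^\circ$. The first row of $z''=M'Mz$ gives
$$\theta''-\theta=\nu(u,\omega)\,\omega,\qquad\nu=-\tfrac3{200}\ \text{ at }x^\circ,\tag{13}$$
with $\nu$ smooth.

*The gradient of $\mu$.* Let $z$ be real and write $(y_1,y_2)^\perp=(-y_2,y_1)$. The matrix $M'M$ fixes $z$, and its transpose fixes $z'$. Thus $M'M=I+\lambda\,z'^\perp(z^\perp)^T$, where $\lambda$ is smooth and equals $-3/40$ at $x^\circ$. Lemma 2.1(i) for $U_3$ gives $\langle z,z'\rangle=-tt'$. So $\mu(u,0)=1-\lambda tt'$, and
$$\nabla_u\mu=\big(\tfrac3{20},0,0\big)\quad\text{at }x^\circ.$$

*The drift of $t$.* Let $\Sigma=\operatorname{Re}(z'z'^*)$, so that $\det\Sigma=(\det M)^2\omega^2$. The $A_i$ form a basis of the real symmetric $2\times2$ matrices, so we can write the adjugate of $\Sigma$ as $\sum\beta_iA_i$. Multiply (12) by $\beta_i$, sum over $i$, and use $z''-z=(M'-M^{-1})z'$. This gives
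$$(t''-t)\sum_i\beta_i(t'-t_i)=-\operatorname{tr}(M'-M^{-1})\,(\det M)^2\omega^2.$$
At $x^\circ$, the adjugate is $\operatorname{diag}(4,0)=\frac{10}3(A_1-A_2)+2A_3$, so the sum on the left is $-16$. The first component of $V$ is therefore $\frac1{16}\cdot\frac{15}2\cdot\frac1{625}>0$.

Lemma 4.1 now applies. Along its orbit, $(u_j,\omega_j)$ converges, with $|z_1|$ close to $10$. By (13), a continuous lift of the angle tends to $-\infty$ with increments tending to zero. So every angle is a cluster value. ∎

A consistent example is obtained by taking thin cones over these subspaces.

**Theorem 4.3.** Let $\widetilde U_i\subset\mathbb R^6$ be the linear span of $\{(\epsilon x,1):x\in U_i\}$, with $U_i$ as in Theorem 4.2. For all sufficiently small $\epsilon>0$, there is a P-CRM sequence for $\widetilde U_1,\widetilde U_2,\widetilde U_3$ whose even normalized errors have a circle as their set of cluster points.

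*Proof.* The three subspaces meet only at $0$. The $i$th residual at $(\epsilon x,1)$, divided by $\epsilon$, is
$$\Big(\frac{t-t_i}{1+\epsilon^2t_i^2},\ A_iz,\ -\frac{\epsilon t_i(t-t_i)}{1+\epsilon^2t_i^2}\Big).$$
This is smooth in $(x,\epsilon)$ and equals $(r_i(x),0)$ at $\epsilon=0$. The coefficients in (1) are unchanged by a common scaling of the residuals. So, near the circles through $x^\circ$ and $y^\circ$, the P-CRM image of $(\epsilon x,1)$ is a positive multiple of $(\epsilon C_\epsilon(x),1)$, where $C_\epsilon(x)$ is jointly smooth and $C_0=\mathrm C_{\mathrm P}$. By homogeneity, $C_\epsilon$ describes the normalized errors.

The map $C_\epsilon$ has the same symmetries as $\mathrm C_{\mathrm P}$. Its square also fixes real points. Indeed, a real point of $\mathbb R^4$ and its second iterate are both orthogonal to the three independent residuals at the first iterate, so they are proportional.

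Thus $C_\epsilon^2$ has the form (11), with angle increment $\nu\omega$, and $V,\mu,\nu$ depend smoothly on $\epsilon$. Since $\partial_t\mu\ne0$, the implicit function theorem gives a nearby point with $\omega=0$ and $\mu=1$. The inequalities $\langle\nabla_u\mu,V\rangle>0$ and $\nu<0$ persist there. We conclude as in Theorem 4.2. ∎

Both examples extend to every $m>3$. Take the product of each subspace with $\mathbb R^{m-3}$, add the $m-3$ new coordinate hyperplanes, and start with the new coordinates equal to zero.

## 5 Concluding Remarks

Reflecting in parallel makes equidistance a symmetric relation. As a result, P-CRM remains well defined and bounded on inconsistent problems once its first step exists, which is a qualitative advantage over CRM. Its zigzag is guaranteed to settle exactly when there are at most two subspaces, whether or not they meet.

The sequences of Section 4 start from specially chosen points. We do not know whether, for some $m\ge3$, the starting points that fail to settle can have positive measure.
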